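# A Short Proof of Fast Learning Rate Transfer in Sketched Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bietti et al. [1] proved by a moment method that the gradient descent (GD) learning rate enjoys *fast transfer* in sketched linear regression, provided the horizon $T$ grows slowly with the width $n$. We give a short, self-contained proof of their theorem. Newton's interpolation formula linearizes the loss, and a monotonicity inequality for the top eigenmode locates the optimal learning rate. Both steps are deterministic, and randomness enters only through Markov's inequality and Lyapunov's central limit theorem (CLT). The argument allows longer horizons than the original statement and gives smaller gaps. The same tools recover the fixed-horizon CLTs and the loss fluctuation theorem of [1].

## 1. Introduction

Hyperparameter transfer [11] tunes a narrow model and reuses the result on a wide one. It saves compute when the narrow optimum is accurate relative to the effect of width on the loss. Ghosh et al. [4] formalized this through three quantities. Let $L_{n,T}(\eta)$ be the loss after $T$ steps at width $n$ and learning rate $\eta$, and let $\hat\eta$ and $\eta_*$ minimize $L_{n,T}$ and $L_{\infty,T}$.

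- **Loss gap:** $a_{n,T}=|L_{n,T}(\hat\eta)-L_{\infty,T}(\eta_*)|$.
- **Hyperparameter gap:** $b_{n,T}=|\hat\eta-\eta_*|$.
- **Transfer suboptimality gap:** $c_{n,T}=L_{\infty,T}(\hat\eta)-L_{\infty,T}(\eta_*)$.

Fast transfer means $c_{n,T}=o_p(a_{n,T})$. The main theorem of [1], its Theorem 4, establishes this at growing horizons for a power-law spectrum. The proof runs through about two dozen statements. It expands the loss in noncommuting words, bounds their moments by Wick pairings, evaluates the bias, and estimates the curvature near the stability edge. The same authors later obtained sharp asymptotics by a resolvent expansion [10].

### 1.1. Our Contributions

We prove the theorem with three elementary lemmas and one proposition (Appendices B, D and E). Two observations account for most of the saving.

**Interpolation in place of moments.** If $\Sigma e_j=\lambda_je_j$, then $(A-\lambda_j)e_j=(A-\Sigma)e_j$ for every operator $A$. Substituting $A$ into the scalar Newton interpolation formula therefore gives a perturbation expansion with an exact remainder. This replaces the word expansion, the pairing counts and the bias calculation.

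**Monotonicity in place of curvature.** We measure the learning rate by $v=(\eta-1)^{2T-1}$. In this variable, the normalized derivative of the infinite-width loss has slope at least one in absolute value on the whole search interval. The optimality condition then bounds the displacement of the optimum directly. We need no asymptotic formula for $\eta_*$, no preliminary localization, and no estimate of the finite-width curvature.

**Implications.** The resulting bounds on $b_{n,T}$ and $c_{n,T}$ improve those of [1] by factors $T$ and $T^2$, under a weaker growth condition. We do not reach the longer horizons treated in [10]; our contribution is the proof. Theorems 1, 3 and 4 below are numbered as their counterparts in [1].

## 2. Problem Setting

Let $\Sigma$ be a positive semidefinite trace-class operator on $\ell^2(\mathbb N)$, with $\Sigma e_k=\lambda_ke_k$ and $\|\Sigma\|_{\rm op}=1$. A centered input $X$ with covariance $\Sigma$ has label $\langle X,\beta_0\rangle$, where $b:=\Sigma^{1/2}\beta_0$ is a nonzero element of $\ell^2(\mathbb N)$. The student $\langle X,W_n\theta\rangle$ uses a Gaussian sketch $W_n$, so that

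$$A_n:=\Sigma^{1/2}W_nW_n^*\Sigma^{1/2}=\frac1n\sum_{\ell=1}^n z_\ell\otimes z_\ell,\qquad z_\ell\overset{\rm i.i.d.}{\sim}N(0,\Sigma).$$

Put $A_\infty=\Sigma$ and $E_n=A_n-\Sigma$. Under GD on the population square loss from $\theta_0=0$, the residual $\Sigma^{1/2}(\beta_0-W_n\theta_t)$ equals $(I-\eta A_n)^tb$. Define

$$f_\eta(x)=(1-\eta x)^{2T},\qquad g_\eta(x)=x(1-\eta x)^{2T-1}.$$

For $n\le\infty$, the loss and the *score* are then

$$L_{n,T}(\eta)=\tfrac12\langle b,f_\eta(A_n)b\rangle,\qquad F_{n,T}(\eta):=-\tfrac1T L_{n,T}'(\eta)=\langle b,g_\eta(A_n)b\rangle. \tag{1}$$

The divided differences of a polynomial $p$ are the polynomials

$$p[x,y]=\frac{p(x)-p(y)}{x-y},\qquad p[x,y,z]=\frac{p[x,z]-p[y,z]}{x-y}.$$

Let $M(p)$ be the self-adjoint operator with entries $b_ib_j\,p[\lambda_i,\lambda_j]$. It has finite rank, because $M(x^d)=\sum_{t<d}\Sigma^tb\otimes\Sigma^{d-1-t}b$.

## 3. Transfer under Fixed Time Horizon

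In this section both losses are minimized over $\eta\ge0$. Set $Q_F=M(g_{\eta_*})$ and $Q_L=\frac12M(f_{\eta_*})$, which are the operators of the same names in [1]. Put $\sigma_F^2=2\operatorname{tr}(\Sigma Q_F\Sigma Q_F)$ and $\sigma_L^2=2\operatorname{tr}(\Sigma Q_L\Sigma Q_L)$.

**Theorem 1 (Fixed-horizon CLTs)** *Fix $T$ and suppose $F'_{\infty,T}(\eta_*)\ne0$. Then*

$$\sqrt n(\hat\eta-\eta_*)\Rightarrow G_\eta\sim N\Big(0,\frac{\sigma_F^2}{F'_{\infty,T}(\eta_*)^2}\Big),\qquad \sqrt n\{L_{n,T}(\hat\eta)-L_{\infty,T}(\eta_*)\}\Rightarrow N(0,\sigma_L^2),$$

*and $n\,c_{n,T}\Rightarrow\frac12L''_{\infty,T}(\eta_*)G_\eta^2$.*

*If $b$ has nonzero components in two eigenspaces of $\Sigma$, the hypothesis holds and both variances are positive. In that case $a_{n,T}$ and $b_{n,T}$ are $\Theta_p(n^{-1/2})$, while $c_{n,T}=\Theta_p(n^{-1})$.*

**Remark 2** *The hypothesis $F'_{\infty,T}(\eta_*)\neq0$ is implicit in [1, Theorem 1], whose variance formula divides by this number.*

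## 4. Transfer under Growing Time Horizon

Now let $T=T_n\to\infty$, and minimize both losses over $[1,2]$.

**Assumption 1 (Source and capacity)** *$\lambda_k=k^{-\alpha}$ and $b_k^2=k^{-\beta}$, with $\alpha,\beta>1$.*

Write $\rho=(\beta-1)/\alpha$, $s=(\alpha-1)/\alpha$, $w_k=\lambda_kb_k^2$ and $r_k=1-\eta_*\lambda_k$. With $D=I-\eta_*\Sigma$, set

$$M_T:=M(f_{\eta_*})=-\eta_*\sum_{t=0}^{2T-1}D^tb\otimes D^{2T-1-t}b.$$

As in [1], the linear fluctuation and its scale are

$$\mathcal V:=\langle M_T,E_n\rangle_F,\qquad H_T^2:=\|\Sigma^{1/2}M_T\Sigma^{1/2}\|_F^2=\sum_{i,j}w_iw_j\,f_{\eta_*}[\lambda_i,\lambda_j]^2. \tag{2}$$

The bias coefficient of [1] is

$$Q_T:=\sum_k\lambda_kw_kB_{kk}+\sum_{j,k}\lambda_jw_kB_{jk},\qquad B_{jk}:=\sum_{i=0}^{2T-2}(i+1)r_j^{2T-2-i}r_k^i.$$

Finally, let $\Lambda_T$ equal $T^{1-\rho}$, $\log T$ or $1$ according as $\rho<1$, $\rho=1$ or $\rho>1$.

**Theorem 3 (Loss fluctuation)** *Under Assumption 1, if $T\to\infty$ and $T^2/n\to0$, then*

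$$L_{n,T}(\eta_*)-L_{\infty,T}(\eta_*)=\tfrac12\mathcal V+O_{L^2}(T^2/n). \tag{3}$$

*Moreover, $\sqrt{n/2}\,\mathcal V/H_T\Rightarrow N(0,1)$, $H_T^2\asymp T^{-\rho-1}\Lambda_T$, and $Q_T\asymp T^{1-\rho}+T^{-s}$.*

The expansion in [1, Theorem 3] also displays $\eta_*^2Q_T/(2n)+O(T^4/n^2)$. These terms are $O(T^2/n)$, so the two statements are equivalent. We include Theorem 3 for completeness; the proof of the main theorem does not use it.

**Theorem 4 (Fast transfer at growing horizons)** *Under Assumption 1, let $T\to\infty$ with*

$$T^{\chi_0(\rho)}/\sqrt n\to0,\qquad \chi_0(\rho)=\begin{cases}\rho+2,&\rho\le1,\\ 3(\rho+1)/2,&\rho>1.\end{cases} \tag{4}$$

*Then, for any minimizer $\hat\eta$ of $L_{n,T}$ over $[1,2]$,*

$$a_{n,T}=\Theta_p(H_Tn^{-1/2}),\qquad b_{n,T}=O_p(T^{\rho}n^{-1/2}),\qquad c_{n,T}=O_p(T^{\rho+1}n^{-1})=o_p(a_{n,T}).$$

**Remark 5** *Theorem 4 of [1] assumes $T^{\chi}/\sqrt n\to0$, with $\chi=2\rho+3$ for $\rho\le1$ and $\chi=(3\rho+7)/2$ for $\rho>1$. It reaches the same conclusions with the weaker bounds $b_{n,T}=O_p(T^{\rho+1}n^{-1/2})$ and $c_{n,T}=O_p(T^{\rho+3}n^{-1})$. Since $\chi_0<\chi$, our statement contains it for every $\rho>0$.*

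## Appendix A. Additional related works

From [1] we keep the plan of comparing every error with the linear fluctuation $\mathcal V$. The balance between the top mode and the tail, the kernel formula in (2), and the fourth-moment proof of the CLT also appear there. We reprove everything we use. We do not revisit the expansion of the expected loss or the compute comparison in the appendices of [1] (Theorem 25 and Proposition 34).

Wen et al. [10] treat $T\asymp n^\gamma$ for $\gamma<1/2$, including a regime where the bias dominates the fluctuation. Their resolvent expansion identifies both terms sharply, whereas Theorem 4 needs only a rough remainder bound. We claim no priority over [10] for any rate. Sakai and Imaizumi [9] prove fast transfer for shallow linear networks on finite-dimensional data, and give a general criterion based on localization and local curvature.

Divided differences are classical in operator perturbation theory, going back to Löwner, Daletskii–Krein and Birman–Solomyak; see [3, Section 4] and [7]. Lemma 6 is an elementary instance of that calculus. Koltchinskii [6] uses operator Taylor expansions for functionals of sample covariances. Comparing two minimizers through the derivative of the difference of their objectives is standard [2], and inverting a monotone score to obtain a CLT follows Huber [5].

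## Appendix B. Basic bounds

**Notations.** Throughout, $\delta=\|E_n\|_F$ is the Hilbert–Schmidt norm, $m=2T-1$, and

$$\Delta(p)=\langle b,(p(A_n)-p(\Sigma))b\rangle.$$

The spectra of $A_n$ and $\Sigma$ lie in $J=[0,1+\delta]$. Under Assumption 1, the constant $C$, the constants implicit in $\lesssim$ and $\asymp$, and the meaning of "large $T$" depend only on $\alpha,\beta$.

### B.1. Linearization

**Lemma 6 (Interpolation bound)** *For every real polynomial $p$,*

$$|\Delta(p)|\le\|b\|^2\delta\max_J|p'|,\qquad \big|\Delta(p)-\langle M(p),E_n\rangle_F\big|\le\tfrac12\|b\|^2\delta^2\max_J|p''|.$$

**Proof** Substitute $x=A_n$ in the polynomial identities

$$p(x)-p(\lambda_j)=p[x,\lambda_j](x-\lambda_j),\qquad p[x,\lambda_j]=p[\lambda_i,\lambda_j]+(x-\lambda_i)\,p[x,\lambda_i,\lambda_j].$$

Since $(A_n-\lambda_k)e_k=E_ne_k$ for every $k$, we obtain

$$(p(A_n)-p(\Sigma))e_j=p[A_n,\lambda_j]E_ne_j,$$

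$$\langle e_i,(p(A_n)-p(\Sigma))e_j\rangle=p[\lambda_i,\lambda_j]\langle e_i,E_ne_j\rangle+\langle E_ne_i,\;p[A_n,\lambda_i,\lambda_j]E_ne_j\rangle.$$

The spectral theorem and the mean value theorem for divided differences give

$$\|p[A_n,\lambda_j]\|_{\rm op}\le\max_J|p'|,\qquad \|p[A_n,\lambda_i,\lambda_j]\|_{\rm op}\le\tfrac12\max_J|p''|.$$

Sum the first operator identity against $b_j$ and pair it with $b$. Sum the second against $b_ib_j$. Both claims follow from the Cauchy–Schwarz bound $\sum_j|b_j|\,\|E_ne_j\|\le\|b\|\delta$. ∎

We also use the reverse gap $\tilde c_{n,T}=L_{n,T}(\eta_*)-L_{n,T}(\hat\eta)$. Both $c_{n,T}$ and $\tilde c_{n,T}$ are nonnegative, and (1) gives

$$c_{n,T}+\tilde c_{n,T}=T\int_{\eta_*}^{\hat\eta}\Delta(g_\eta)\,d\eta, \tag{5}$$

$$L_{n,T}(\hat\eta)-L_{\infty,T}(\eta_*)=\tfrac12\Delta(f_{\eta_*})-\tilde c_{n,T}. \tag{6}$$

### B.2. Sample-covariance fluctuations

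**Lemma 7 (Size and linear statistics of $E_n$)** *We have $\delta=O_p(n^{-1/2})$. Let $M$ be a deterministic self-adjoint operator of finite rank, possibly depending on $n$, and put $h=\|\Sigma^{1/2}M\Sigma^{1/2}\|_F$. If $h>0$ for all large $n$, then*

$$\sqrt{n/2}\;\langle M,E_n\rangle_F/h\Rightarrow N(0,1).$$

*If $h=0$, then $\langle M,E_n\rangle_F=0$ almost surely.*

**Proof** Independence gives $\mathbb E\delta^2\le\mathbb E\|z_1\|^4/n\le3(\operatorname{tr}\Sigma)^2/n$, and Markov's inequality yields the first claim.

The variable $\langle M,E_n\rangle_F$ is an average of $n$ independent copies of $\xi=\sum_k\nu_k(\zeta_k^2-1)$, where the $\nu_k$ are the eigenvalues of $\Sigma^{1/2}M\Sigma^{1/2}$ and the $\zeta_k$ are independent standard normals. We have $\mathbb E\xi^2=2h^2$ and $\mathbb E\xi^4=12h^4+48\sum_k\nu_k^4\le60h^4$. For $h>0$ the fourth-moment Lyapunov ratio is at most $15/n$, so Lyapunov's CLT applies. ∎

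## Appendix C. Fixed-horizon learning-rate transfer

**Proof of Theorem 1.** We have $\Sigma b\ne0$ and, almost surely, $A_nb\neq0$. By (1), each score is then a strictly decreasing polynomial, positive at $0$, whose unique root is the minimizer. The identity $xg_\eta'(x)=g_\eta(x)+\eta\,\partial_\eta g_\eta(x)$ gives $\operatorname{tr}(\Sigma Q_F)=\eta_*F'_{\infty,T}(\eta_*)\ne0$, so $\sigma_F>0$.

Fix $u\in\mathbb R$ and put $\eta_u=\eta_*+u/\sqrt n$. The coefficients of $g_{\eta_u}-g_{\eta_*}$ are $O(n^{-1/2})$. Apply the first bound of Lemma 6 to this difference, and the second to $g_{\eta_*}$:

$$\sqrt n\,F_{n,T}(\eta_u)=uF'_{\infty,T}(\eta_*)+\sqrt n\langle Q_F,E_n\rangle_F+o_p(1).$$

The events $\{\sqrt n(\hat\eta-\eta_*)\le u\}$ and $\{F_{n,T}(\eta_u)\le0\}$ coincide. Lemma 7 therefore gives the CLT for $\hat\eta$.

Next, (5) and Lemma 6 give $\tilde c_{n,T}=O_p(1/n)$. The right side of (6) is thus $\langle Q_L,E_n\rangle_F+O_p(1/n)$, which gives the loss CLT. Taylor expansion of the polynomial $L_{\infty,T}$ at $\eta_*$ gives the limit of $n\,c_{n,T}$.

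If $b$ has components in two eigenspaces, some $k$ satisfies $\lambda_kb_k(1-\eta_*\lambda_k)\ne0$. Then

$$F'_{\infty,T}(\eta_*)\le-mb_k^2\lambda_k^2(1-\eta_*\lambda_k)^{m-1}<0,\qquad (Q_L)_{kk}=-T\eta_*b_k^2(1-\eta_*\lambda_k)^m\ne0,$$

and the latter implies $\sigma_L>0$. ∎

## Appendix D. The infinite-width optimal stepsize

Assumption 1 is in force from here on. For $\eta\in[1,2]$, put $v(\eta)=(\eta-1)^m$, and let $q=v(\eta_*)$.

**Lemma 8 (Top mode against the tail)** *For large $T$,*

$$\operatorname{sign}(\eta_*-\eta)\,F_{\infty,T}(\eta)\ge|v(\eta)-q|\qquad\text{for all }\eta\in[1,2]. \tag{7}$$

*Moreover, $T^{-\rho-1}\lesssim q\lesssim T^{-1}$ and $H_T^2\gtrsim T^{-\rho-1}\Lambda_T$.*

**Proof** Write $F_{\infty,T}=G-v$, where $G(\eta)=\sum_{k\ge2}w_k(1-\eta\lambda_k)^m$. Since $\lambda_k<1/2$ for $k\ge2$, the function $G$ is positive and decreasing on $[1,2]$. Also $G\le\|b\|^2/T$, because $\lambda e^{-T\lambda}\le1/T$. Meanwhile $v$ increases from $0$ to $1$. For large $T$ the score therefore has a unique zero, which is $\eta_*$, and $q=G(\eta_*)\lesssim1/T$. In the decomposition

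$$F_{\infty,T}(\eta)=\{G(\eta)-q\}+\{q-v(\eta)\},$$

both terms have the sign of $\eta_*-\eta$. This proves (7).

Let $K=\{i:\lambda_i\le1/(8T)\}$. Then

$$\sum_{i\in K}w_i=\sum_{i\ge(8T)^{1/\alpha}}i^{-\alpha-\beta}\asymp T^{-\rho-1}.$$

For $i\in K$, Bernoulli's inequality gives $r_i^m\ge f_{\eta_*}(\lambda_i)\ge1-4T\lambda_i\ge\frac12$. Hence $q=G(\eta_*)\gtrsim T^{-\rho-1}$.

For $2\le j\le T^{1/\alpha}$ we have $f_{\eta_*}(\lambda_j)\le e^{-2}<\frac14$. Consequently $|f_{\eta_*}[\lambda_i,\lambda_j]|\ge1/(4\lambda_j)$ for all $i\in K$. Keeping only these pairs in (2),

$$H_T^2\gtrsim T^{-\rho-1}\sum_{2\le j\le T^{1/\alpha}}j^{\alpha-\beta}\asymp T^{-\rho-1}\Lambda_T,$$

since $\alpha-\beta=\alpha(1-\rho)-1$. ∎

## Appendix E. Growing-horizon fast-transfer rates

**Proposition 9 (Deterministic transfer bound)** *There is $\varepsilon=\varepsilon(\alpha,\beta)\in(0,1]$ such that, if $T$ is large and $\delta\le\varepsilon T^{-\rho-1}$, then*

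$$b_{n,T}\lesssim T^\rho\delta,\qquad c_{n,T}+\tilde c_{n,T}\lesssim T^{\rho+1}\delta^2.$$

**Proof** Note that $T\delta\le\varepsilon\le1$. We first show

$$|\Delta(g_\eta)|\le C\delta\,(1+Tv(\eta))\qquad\text{for all }\eta\in[1,2]. \tag{8}$$

For $x\in J$ put $r=1-\eta x$, so that $g_\eta'(x)=r^m-m(1-r)r^{m-1}$.

- If $0\le r\le1$, both $r^m$ and $m(1-r)r^{m-1}$ are binomial probabilities, so $|g'_\eta(x)|\le1$.
- If $-\frac12\le r<0$, then $|g_\eta'(x)|\le1+\frac32m2^{1-m}\le3$.
- If $r<-\frac12$, then $\eta-1\ge|r|-2\delta\ge(1-4/T)|r|$. Hence $|g_\eta'(x)|\le(1+3m)|r|^m\lesssim Tv(\eta)$.

Lemma 6 now gives (8).

Optimality of $\hat\eta$ implies $\operatorname{sign}(\eta_*-\hat\eta)F_{n,T}(\hat\eta)\le0$, even when $\hat\eta$ is an endpoint. Subtract this from (7), then use (8) and $Tq\lesssim1$:

$$|v(\hat\eta)-q|\le|\Delta(g_{\hat\eta})|\le C\delta+CT\delta\,|v(\hat\eta)-q|.$$

For small $\varepsilon$, the last term can be absorbed on the left. Since $q\gtrsim T^{-\rho-1}$, decreasing $\varepsilon$ further gives

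$$|v(\hat\eta)-q|\le2C\delta\le q/2.$$

Thus $q/2\le v\le3q/2$ between $\eta_*$ and $\hat\eta$. On that interval, $v'\ge mv\ge Tq/2$, and (8) gives $|\Delta(g_\eta)|\lesssim\delta$. The mean value theorem and (5) now yield

$$b_{n,T}\lesssim\frac{\delta}{Tq}\lesssim T^\rho\delta,\qquad c_{n,T}+\tilde c_{n,T}\lesssim T\delta\,b_{n,T}\lesssim T^{\rho+1}\delta^2.\qquad∎$$

**Proof of Theorem 4.** We have $\delta=O_p(n^{-1/2})$ and $\chi_0\ge\rho+1$, so Proposition 9 applies with probability tending to one. This gives the $O_p$ bounds on $b_{n,T}$ and $c_{n,T}$.

On the same event, $\max_J|f''_{\eta_*}|\le16T^2(1+2/T)^{2T}\lesssim T^2$. By (6), Lemma 6 and Proposition 9,

$$L_{n,T}(\hat\eta)-L_{\infty,T}(\eta_*)=\tfrac12\mathcal V+O_p\Big(\frac{T^2+T^{\rho+1}}n\Big).$$

Lemma 8 gives $H_T\gtrsim T^{-\rho}$ for $\rho\le1$, and $H_T\gtrsim T^{-(\rho+1)/2}$ for $\rho>1$. In both cases (4) implies

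$$\frac{(T^2+T^{\rho+1})/n}{H_T/\sqrt n}\lesssim\frac{T^{\chi_0(\rho)}}{\sqrt n}\to0.$$

Applying Lemma 7 to $M_T$, we conclude that

$$\sqrt{2n}\,a_{n,T}/H_T\Rightarrow|N(0,1)|,\qquad \sqrt n\,c_{n,T}/H_T\xrightarrow{P}0.$$

The first limit has no atom at zero. Hence $a_{n,T}=\Theta_p(H_Tn^{-1/2})$ and $c_{n,T}=o_p(a_{n,T})$. ∎

## Appendix F. Fluctuations at the infinite-width learning rate

This appendix proves Theorem 3 and is not used elsewhere. The CLT for $\mathcal V$ and the lower bound on $H_T$ follow from Lemmas 7 and 8. Write $f=f_{\eta_*}$.

### F.1. The remainder in $L^2$

Let $U=\sqrt n\,\delta$. By Lemma 6, the remainder in (3) is at most $CT^2\delta^2e^{4T\delta}$ in absolute value. Since $T/\sqrt n\to0$, its square is at most $C(T^4/n^2)e^{U/4}$ for large $n$. It remains to bound $\mathbb Ee^{U/4}$.

For independent centered vectors $Y_\ell$ in a separable Hilbert space, Pinelis and Sakhanenko [8] proved

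$$\mathbb E\cosh\Big\|\sum_\ell Y_\ell\Big\|\le\prod_\ell\mathbb E\big(e^{\|Y_\ell\|}-\|Y_\ell\|\big).$$

Take $Y_\ell=(z_\ell\otimes z_\ell-\Sigma)/(4\sqrt n)$, with the Hilbert–Schmidt norm. Each factor is at most $1+C/n$, because $e^y-y\le1+y^2e^y$ for $y\ge0$ and $\mathbb Ee^{t\|z_1\|^2}<\infty$ for $t<1/2$. Thus $\mathbb Ee^{U/4}\le2e^C$, which proves (3).

### F.2. The sizes of $H_T$ and $Q_T$

Put $\tau_k=\min(T,1/\lambda_k)$. Splitting each sum at $k=T^{1/\alpha}$ gives

$$\sum_kw_ke^{-T\lambda_k}\lesssim T^{-\rho-1},\qquad\sum_k\lambda_ke^{-T\lambda_k}\lesssim T^{-s},\qquad\sum_kw_k\tau_k^2\lesssim\Lambda_T. \tag{9}$$

In the first two sums, the terms below the cutoff are bounded using $k^{-u}e^{-T\lambda_k}\lesssim T^{-u/\alpha}$, with $u=\alpha+\beta$ and $u=\alpha$. Together with Lemma 8, this shows $q\asymp T^{-\rho-1}$ and $|r_1|=q^{1/m}\to1$. Note also that $0\le f(1)\le q$ and $f'(1)=2T\eta_*q$.

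**The variance.** The $(1,1)$ term of (2) is $O(T^{-2\rho})$. For $k\ge2$ we have $|f[1,\lambda_k]|\le2(q+e^{-T\lambda_k})$, so the rest of the first row and column contributes $O(T^{-\rho-1})$. For $i\ge j\ge2$, the terms of the following sum are nonincreasing in $t$, so

$$|f[\lambda_i,\lambda_j]|=\eta_*\sum_{t=0}^{2T-1}r_i^{2T-1-t}r_j^t\le4r_i^T\sum_{t<T}r_j^t\le4e^{-T\lambda_i}\tau_j.$$

By (9) and symmetry, the pairs $i,j\ge2$ contribute $O(T^{-\rho-1}\Lambda_T)$. Since $\Lambda_T\gtrsim1+T^{1-\rho}$, we obtain $H_T^2\lesssim T^{-\rho-1}\Lambda_T$.

**The bias coefficient.** We have $B_{jk}=\eta_*^{-2}f[\lambda_j,\lambda_k,\lambda_k]$, which is nonnegative because $f$ is convex. Hence $Q_T\asymp\sum_{j,k}\lambda_jw_kB_{jk}$. For $j\ne k$,

$$f[\lambda_j,\lambda_k,\lambda_k]=\frac{f(\lambda_j)-f(\lambda_k)-(\lambda_j-\lambda_k)f'(\lambda_k)}{(\lambda_j-\lambda_k)^2}.$$

We divide the double sum into four parts and apply (9).

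- The term $j=k=1$ equals $\binom{2T}2q/|r_1|\asymp T^{1-\rho}$.
- For $j\ge2$, $B_{j1}\asymp f(\lambda_j)+Tq$. These terms have total order $T^{-s}+T^{-\rho}$, where the lower bound uses $f(\lambda_j)\ge\frac12$ for $j\in K$.
- For $k\ge2$, $B_{1k}\lesssim q+Te^{-T\lambda_k}$. These terms contribute $O(T^{-\rho})$.
- For $j,k\ge2$, splitting the sum defining $B_{jk}$ at $i=T$ gives $B_{jk}\lesssim e^{-T\lambda_j}\tau_k^2+T^2e^{-T\lambda_k}$. These terms contribute $O(T^{-s}\Lambda_T+T^{1-\rho})=O(T^{-s}+T^{1-\rho})$.

Adding the four parts gives $Q_T\asymp T^{1-\rho}+T^{-s}$ and completes the proof of Theorem 3. ∎
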